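# A Short Proof of the Quadratic Growth Bound for Block LU Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lindquist, Luszczek, and Dongarra bounded the backward error of block LU factorization by a quantity that is quadratic in a blockwise growth factor. Their result consists of a residual bound, valid when each block operation is normwise stable, and a Schatten-norm bound on the exact factors, valid when the diagonal blocks of $L$ are unitary. We derive both parts, with the same constants, from one telescoping identity. The main observation is that the rows of each Schur complement are combinations of the rows of the original matrix, with the latest multipliers among the coefficients. No formula for the inverse of a partitioned matrix or of a Schur complement is needed. The argument also applies directly to the computed factors. Under an explicit smallness condition on the unit roundoff, it gives a bound quadratic in the computed growth, without assuming that the computed factors are close to the exact ones.

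**Key words.** block LU, backward error, growth factor, Schur complement, Gaussian elimination

**MSC codes.** 15A23, 65F05, 65G50

## 1. Introduction

Block LU factorization saves communication by never pivoting between blocks, but its accuracy then depends on how much the Schur complements grow. This dependence matters for block elimination with additive modifications (BEAM) [7], which applies block LU to a modified matrix. Lindquist, Luszczek, and Dongarra [8] lowered the dependence from the cube of the pointwise growth factor [3] to the square of a blockwise one. We give a simpler proof of their result.

We fix the algorithm in subsection 1.1 and the norms in subsection 1.2. Subsection 2.1 recalls the growth factor and the error model, and subsection 2.2 contains the whole proof of the main theorem. The next two subsections are supplements. Subsection 2.3 carries the argument over to the computed factors when the unit roundoff is small enough, and subsection 2.4 treats the triangular solves. Finally, subsection 2.5 compares the two proofs.

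### 1.1. Block LU algorithm

Let $A$ be a nonsingular real or complex $n\times n$ matrix, partitioned into $n_t\times n_t$ blocks whose diagonal blocks are square and of order at most $n_b$. Subscripts refer to blocks. In any formula about step $k$, we write $\mathcal T=k+1:n_t$ for the trailing indices.

**Algorithm 1.1 (block LU).** Set $A^{(1)}=A$. For $k=1,\dots,n_t$:

1. Factor $A^{(k)}_{kk}=L_{kk}R_{kk}$ with both factors nonsingular.
2. Solve $L_{kk}R_{k\mathcal T}=A^{(k)}_{k\mathcal T}$ and $L_{\mathcal Tk}R_{kk}=A^{(k)}_{\mathcal Tk}$.
3. Set $A^{(k+1)}_{\mathcal{TT}}=A^{(k)}_{\mathcal{TT}}-L_{\mathcal Tk}R_{k\mathcal T}$.

We regard $A^{(k)}$ as an $n\times n$ matrix whose first $k-1$ block rows and columns are zero, and we put $A^{(n_t+1)}=0$. The $k$th block column of $L$ is $\ell_k$ and the $k$th block row of $R$ is $r_k$, so $LR=\sum_k\ell_kr_k$. Computed factors carry hats.

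### 1.2. Matrix norms

As in [8], a norm means a family of norms, one for each matrix size, such that every partitioned matrix satisfies

$$
\max_{i,j}\|X_{ij}\|\le\|X\|\le\sum_{i,j}\|X_{ij}\|. \tag{1.1}
$$

In particular, padding with zeros does not change a norm. The symbol $\|\cdot\|_2$ is reserved for the spectral norm.

The Schatten $p$-norms, $1\le p\le\infty$, are unitarily invariant and dominate the spectral norm. They satisfy $\|XY\|\le\|X\|_2\|Y\|$ and $\|XY\|\le\|X\|\|Y\|_2$. For these norms we set

$$
\kappa=\|A\|\,\|A^{-1}\|_2 .
$$

This is at most the condition number $\|A\|\|A^{-1}\|$ used in [8], so our bounds remain true with that number in its place.

## 2. Block LU Factorization

The closest earlier work is that of Demmel, Higham, and Schreiber [3] (see also [6, Chap. 13]) and its refinement in [8]. Both bound the multipliers through the formula for the inverse of a $2\times2$ block matrix, applied to each Schur complement. We know of no other proof of the quadratic bound. Feischl [4] and Gantumur [5] also bound block LU factors, but in terms of the inverses of the leading principal submatrices instead of the growth factor.

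Our tools are classical. Summing the errors of the elimination steps goes back to Wilkinson [10], and a recent blockwise version appears in [1, Thm. 2]. The matrix $M_k$ used below consists of the nonzero rows of the familiar oblique projection that produces a Schur complement; see, for example, [2]. Our contribution is to read the multipliers off this matrix and bound it against $A$ itself.

### 2.1. Growth Factors and Local Errors

The growth factor of [8] is

$$
\mathrm P=\max_k\|A^{(k)}\|\,/\,\|A\|. \tag{2.1}
$$

We write $\mathrm P$ when the $A^{(k)}$ come from exact arithmetic and $\widehat{\mathrm P}$ when they are the computed matrices.

The error model is also that of [8, Thm. 2.3]. With unit roundoff $u$, the computed quantities at step $k$ satisfy

$$
\begin{aligned}
\|A^{(k)}_{kk}-\widehat L_{kk}\widehat R_{kk}\|&\le c^{(k)}_{11}u\|A^{(k)}_{kk}\|,\\
\|A^{(k)}_{k\mathcal T}-\widehat L_{kk}\widehat R_{k\mathcal T}\|&\le c^{(k)}_{12}u\|\widehat L_{kk}\|\|\widehat R_{k\mathcal T}\|,\\
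\|A^{(k)}_{\mathcal Tk}-\widehat L_{\mathcal Tk}\widehat R_{kk}\|&\le c^{(k)}_{21}u\|\widehat L_{\mathcal Tk}\|\|\widehat R_{kk}\|,\\
\|A^{(k)}_{\mathcal{TT}}-\widehat L_{\mathcal Tk}\widehat R_{k\mathcal T}-A^{(k+1)}_{\mathcal{TT}}\|&\le c^{(k)}_{22A}u\|A^{(k)}_{\mathcal{TT}}\|+c^{(k)}_{22LU}u\|\widehat L_{\mathcal Tk}\|\|\widehat R_{k\mathcal T}\|.
\end{aligned}
\tag{2.2}
$$

For $k=n_t$ only the first line applies, and the other constants are zero. Let

$$
C_A=\sum_k\bigl(c^{(k)}_{11}+c^{(k)}_{22A}\bigr),\qquad
C_{LU}=\sum_k\bigl(c^{(k)}_{12}+c^{(k)}_{21}+c^{(k)}_{22LU}\bigr).
$$

### 2.2. Backward Error Bounds

The two parts of the following theorem are Theorems 2.3 and 2.6 of [8].

**Theorem 2.1.**

(a) *For any norm in which (2.2) holds,*

$$
\|A-\widehat L\widehat R\|\le C_Au\,\widehat{\mathrm P}\|A\|+C_{LU}u\|\widehat L\|\|\widehat R\|.
$$

(b) *Let $A=LR$ be an exact block LU factorization in which the diagonal blocks of $L$ are unitary. In the Schatten $p$-norm,*

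$$
\|L\|\le n_t\bigl(n_b^{1/p}+\mathrm P\kappa\bigr),\qquad \|R\|\le n_t\mathrm P\|A\|,
$$

*and hence*

$$
\|L\|\|R\|\le n_t^2\,\mathrm P^2\kappa\|A\|+n_b^{1/p}n_t^2\,\mathrm P\|A\|.
$$

*If the diagonal blocks of $R$ are unitary instead, the same holds with $L$ and $R$ exchanged.*

*Proof.* Let $E_k=A^{(k)}-\widehat\ell_k\widehat r_k-A^{(k+1)}$. Its only nonzero blocks are the four residuals in (2.2). Summing over the first $k$ steps gives

$$
A=\sum_{j\le k}\widehat\ell_j\widehat r_j+A^{(k+1)}+\sum_{j\le k}E_j. \tag{2.3}
$$

For $k=n_t$ this says $A-\widehat L\widehat R=\sum_jE_j$, and adding the bounds (2.2) proves (a).

For (b), the hats and the $E_j$ disappear. Block row $k$ of $A^{(k)}$ is $L_{kk}r_k$, so $\|r_k\|\le\mathrm P\|A\|$. For $k<n_t$, let

$$
M_k=[\,Y_1\ \cdots\ Y_k\ \ I\,]\qquad\text{satisfy}\qquad M_k\ell_1=0,\ \dots,\ M_k\ell_k=0. \tag{2.4}
$$

Such a matrix exists because $L_{1:k,1:k}$ is nonsingular. The last equation in (2.4) reads $L_{\mathcal Tk}=-Y_kL_{kk}$. Multiplying (2.3) by $M_k$ leaves $M_kA=[\,0\ \ A^{(k+1)}_{\mathcal{TT}}\,]$. Therefore

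$$
\|L_{\mathcal Tk}\|=\|Y_k\|\le\|M_k\|\le\|A^{(k+1)}\|\,\|A^{-1}\|_2\le\mathrm P\kappa .
$$

Since $\|L_{kk}\|\le n_b^{1/p}$, summing over the block columns of $L$ and the block rows of $R$ proves the bounds. The last statement follows by transposition. ∎

### 2.3. Computed Factors

Part (a) concerns the computed factors, while part (b) concerns the exact ones. In [8], the two are linked by supposing that the computed factors retain at least one correct bit. That link applies equally to Theorem 2.1. However, (2.3) holds with rounding errors included, so we can also multiply it by $M_k$ as it stands. This gives a result that is not in [8].

**Theorem 2.2.** *Suppose that (2.2) holds in a Schatten norm and that every $\widehat L_{kk}$ is nonsingular. Let $\chi=\max_k\|\widehat L_{kk}\|_2\|\widehat L_{kk}^{-1}\|_2$ and $C=\chi(C_A+C_{LU})$. If $5Cu\,\widehat{\mathrm P}^2\kappa^2\le1$, then*

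$$
\|A-\widehat L\widehat R\|\le\tfrac52\,Cu\,\widehat{\mathrm P}^2\kappa\,\|A\|.
$$

*Proof.* Replace $\widehat\ell_k$ by $\widehat\ell_k\widehat L_{kk}^{-1}$ and $\widehat r_k$ by $\widehat L_{kk}\widehat r_k$. This leaves $E_k$ unchanged and multiplies the constants in (2.2) by at most $\chi$. So we may assume that $\widehat L_{kk}=I$ and that the constants $c_k$, each the sum of the five constants of step $k$, add up to $C$. Put

$$
s=\widehat{\mathrm P}\|A\|,\qquad \sigma=\|A^{-1}\|_2^{-1},\qquad g=s/\sigma=\widehat{\mathrm P}\kappa .
$$

Then $g\ge\|I_n\|\ge1$ and $Cug\le Cug^2\le\frac15$.

Split $E_k=E_k'+E_k''$ into block row $k$ and the trailing block rows. Split $c_k=c_k'+c_k''$ accordingly, with $c'_k$ coming from the first two lines of (2.2). Let $t_k=\max(s,\|\widehat r_k\|)$. Then $\|E_k'\|\le c_k'ug\,t_k$. Since $\widehat r_k$ is block row $k$ of $A^{(k)}-E_k'$, we get $t_k\le s+t_k/5$. Thus $t_k\le t:=5s/4$.

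For $k<n_t$, define $M_k$ by (2.4) from $\widehat L$, and let $m_k=\|M_k\|$. This matrix contains $-\widehat L_{\mathcal Tk}$ and $I$ as blocks, so $m_k\ge\max(1,\|\widehat L_{\mathcal Tk}\|)$. Hence (2.2) gives

$$
\|E_k'\|\le c_k'ugt,\qquad \|E_k''\|\le c_k''ut\,m_k. \tag{2.5}
$$

Because $M_k$ acts as the identity on the trailing block rows,

$$
\|M_kE_k\|\le m_k\|E_k'\|+\|E_k''\|\le c_kugt\,m_k .
$$

We now show by induction that $\|E_k\|\le2c_kugt$. Suppose this holds for all $j<k$. If $k<n_t$, multiplying (2.3) by $M_k$ gives

$$
\sigma m_k\le\|M_kA\|\le s+m_k\sum_{j<k}\|E_j\|+\|M_kE_k\|\le s+2Cugt\,m_k .
$$

Here $2Cugt=\frac52Cug^2\sigma\le\sigma/2$. So $m_k\le2g$, and (2.5) gives the claim for $k$. If $k=n_t$, the claim holds because $E_k''=0$. Summing over $k$ yields $\|A-\widehat L\widehat R\|\le2Cugt$, which is the stated bound. ∎

The factor $n_t^2$ of Theorem 2.1(b) is absent here, because each local error involves only one block column of $\widehat L$ and one block row of $\widehat R$. The diagonal blocks also need not be exactly unitary, which matters when they come from a computed SVD.

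### 2.4. Triangular Solves

The same summation handles substitution. Forward substitution starts from $b^{(1)}=b$ and, in the model of [8, Thm. 2.4], satisfies

$$
\begin{aligned}
(\widehat L_{kk}+F_k)\widehat y_k&=b^{(k)}_k,&\|F_k\|&\le c^{(k)}_{L1}u\|\widehat L_{kk}\|,\\
b^{(k+1)}_{\mathcal T}+f_k&=b^{(k)}_{\mathcal T}-\widehat L_{\mathcal Tk}\widehat y_k,&\|f_k\|&\le c^{(k)}_{L2}u\bigl(\|b^{(k)}_{\mathcal T}\|+\|\widehat L_{\mathcal Tk}\|\|\widehat y_k\|\bigr).
\end{aligned}
\tag{2.6}
$$

Let $C_L=\sum_k(c^{(k)}_{L1}+2c^{(k)}_{L2})$, with $c_{L2}^{(n_t)}=0$. Back substitution computes $\widehat x$ from $\widehat R$ and $\widehat y$ under the same model with the block order reversed, and its constant is $C_R$. Write $\gamma(c)=cu/(1-cu)$.

Following [8], let $\mu$ be the least number such that, for all $n$-vectors $v\ne0$ and $w$, some matrix $F$ has $Fv=w$ and $\|F\|\|v\|\le\mu\|w\|$. This turns residuals into backward errors, as in Rigal and Gaches [9].

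**Theorem 2.3.** *Assume the substitution model above in a submultiplicative norm. If $C_Lu<1$, then $(\widehat L+\Delta L)\widehat y=b$ with $\|\Delta L\|\le\mu\gamma(C_L)\|\widehat L\|$, and likewise for $\widehat R$. If $(C_L+C_R)u<1$, then $(A+\Delta A)\widehat x=b$ with*

$$
\|\Delta A\|\le\|A-\widehat L\widehat R\|+\mu\,\gamma(C_L+C_R)\|\widehat L\|\|\widehat R\|.
$$

*Proof.* Pad $b^{(k)}$ with zeros and put $b^{(n_t+1)}=0$. Let $e_k=b^{(k)}-\widehat\ell_k\widehat y_k-b^{(k+1)}$ and $\eta=\sum_k\|e_k\|$. Then $b^{(k)}=\sum_{j\ge k}(\widehat\ell_j\widehat y_j+e_j)$, so $\|b^{(k)}\|\le\|\widehat L\|\|\widehat y\|+\eta$. Adding the bounds (2.6) gives $\eta\le C_Lu(\|\widehat L\|\|\widehat y\|+\eta)$. Hence

$$
\|b-\widehat L\widehat y\|\le\eta\le\gamma(C_L)\|\widehat L\|\|\widehat y\|,
\qquad\text{and similarly}\qquad
\|\widehat y-\widehat R\widehat x\|\le\gamma(C_R)\|\widehat R\|\|\widehat x\|.
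$$

The vector $w=b-\widehat L\widehat R\widehat x=(b-\widehat L\widehat y)+\widehat L(\widehat y-\widehat R\widehat x)$ therefore satisfies

$$
\|w\|\le\bigl[\gamma(C_L)(1+\gamma(C_R))+\gamma(C_R)\bigr]\|\widehat L\|\|\widehat R\|\|\widehat x\|
\le\gamma(C_L+C_R)\|\widehat L\|\|\widehat R\|\|\widehat x\|.
$$

Apply the definition of $\mu$ to these three residuals, noting that a residual vanishes if the corresponding solution vector does. For the last one, take $F\widehat x=w$ and $\Delta A=\widehat L\widehat R-A+F$. ∎

Together with Theorem 2.1(a), this gives Theorem 2.4 and Corollary 2.5 of [8] for submultiplicative norms, with explicit terms in place of $O(u^2)$.

Those two results end with a remark on norms that are not submultiplicative, which the quadratic bound does not use. Scale such a norm so that it equals the modulus on $1\times1$ matrices, and let $\|v\|_{\rm sum}=\sum_i|v_i|$. By (1.1), $\|v\|\le\|v\|_{\rm sum}\le n\|v\|$ and $\|Xv\|\le\|X\|\|v\|_{\rm sum}$. The proof above then gives

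$$
\|b-\widehat L\widehat y\|\le\gamma(C_L)\|\widehat L\|\|\widehat y\|_{\rm sum},\qquad
\|w\|\le n\gamma(C_L+C_R)\|\widehat L\|\|\widehat R\|\|\widehat x\|_{\rm sum}.
$$

So one substitution costs an extra factor $n$, as stated in [8]. The full solve also costs a factor $n$ in the max-norm, by taking $F=w\,\mathrm{sign}(\widehat x)^*/\|\widehat x\|_{\rm sum}$. For the full solve in other such norms we obtain only $n^2$. The factor stated in [8] is $n$, but the derivation there bounds a product of two matrices and so uses submultiplicativity again.

### 2.5. Discussion

Table 2.1 lists what each proof requires. For the residual bound, our proof only unrolls the recursion of [8]. The main saving is in the bound on $L$, which is the step that lowers the exponent from three to two.

**Table 2.1.** Ingredients of the two proofs.

| Step | Proof in [8] | This proof |
|---|---|---|
| Residual | Recursion on the trailing matrix | (2.3) with $k=n_t$ |
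| Bound on $L$ | Multipliers rewritten with the inverse pivot block; block inverse formula for each Schur complement; the fact that its inverse is a submatrix of $A^{-1}$ | (2.3) multiplied by $M_k$ |
| Substitution | Recurrence with factors $1+cu$, expanded to first order | One linear inequality for $\eta$ |
| Computed factors | Assumed to have a correct bit | (2.3) multiplied by $M_k$, if $5Cu\widehat{\mathrm P}^2\kappa^2\le1$ |

In exact arithmetic, both routes amount to the relation $L_{\mathcal Tk}L_{kk}^{-1}=-A^{(k+1)}_{\mathcal{TT}}(A^{-1})_{\mathcal Tk}$. The route through $M_k$ reaches it without inverting a pivot block or a Schur complement. This is also why it tolerates rounding errors.

The experiments in [8] show errors that are only linear in the growth. Under (2.2) alone, however, the exponent two cannot be lowered. Take the spectral norm, block sizes $1,2,1$, and

$$
A=\operatorname{diag}(K,K),\qquad K=\begin{bmatrix}\epsilon&1\\1&0\end{bmatrix},\qquad 0<\epsilon\le\tfrac12 .
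$$

Then $1\le\|A\|_2\le\kappa<2$ and $\mathrm P\|A\|_2=1/\epsilon$. With identity diagonal blocks in $L$, we have $R_{22}=\operatorname{diag}(-1/\epsilon,\epsilon)$, $R_{23}=[0,\ 1]^T$, and $L_{32}=[0,\ 1/\epsilon]$.

Now let $\widehat L_{32}=[u/\epsilon,\ 1/\epsilon]$ and keep everything else exact. The Schur complements are unchanged, and (2.2) holds with $c^{(2)}_{21}=1$ and all other constants zero. Yet

$$
\|A-\widehat L\widehat R\|_2=u/\epsilon^2\ge u\,\mathrm P^2\|A\|_2 .
$$

A linear bound would therefore need more information about the block operations than (2.2) provides.

## 3. Conclusions

Both parts of the quadratic bound of [8] follow from the identity (2.3). Taking all the steps gives the residual bound, and annihilating the first $k$ block columns of $L$ gives the bound on the multipliers. When $5Cu\widehat{\mathrm P}^2\kappa^2\le1$, the same two operations give a quadratic Schatten-norm bound for the computed factorization itself.
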